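# Master Equation for the Large-Population Limit of Stackelberg Games with an Informed Leader and Positive Semialgebraic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon Stackelberg game with one leader, $N$ followers, and finitely many types and actions. The leader's private Markov type enters the followers' transitions, and everyone observes the empirical distribution of the followers' types. We assume that the data are continuous in this distribution, and that the followers' kernel is strictly positive and semialgebraic in it, for instance polynomial. We prove that the leader's best reward over symmetric $\varepsilon$-equilibria has a limit as $N\to\infty$ and then $\varepsilon\to0$, and we give a master equation for that limit. The equation is posed on Puiseux series in $N^{-1/2}$, and its common belief is updated with a Gaussian likelihood. If the kernel does not depend on the mean field, two terms of each series suffice. The limit can lie far below the value of the usual continuum model, and it lies strictly above that value on an open set of games. For kernels that are only Lipschitz, it need not exist.

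## I. Introduction

Governments and firms often act on a large population while holding information that the population lacks. Statistics such as infection rates and market shares are published, and people read them for clues to that information. A policy for such a setting has to account for what the statistics disclose.

Mean field games [2], [3] make large interactions tractable by replacing the empirical distribution with its law-of-large-numbers limit. Without a hidden common state, this step is well understood. The master equation yields convergence under monotonicity [4], and limits of approximate equilibria are described without uniqueness in [5], [6].

In a Stackelberg game, a leader commits to a policy and the followers play an equilibrium given that policy. Vasal and Berry [1] formulated a discrete-time mean field version. The mean field is public, and the leader has a private Markov type that may enter the followers' transitions. They proposed a master equation on the mean field and a common belief. That belief is updated from the leader's action and not from the new mean field, and convergence of finite populations is not studied.

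Later work covers other information structures. Djete [7] proves convergence for a principal without private information. The closest result is that of Bergault, Cardaliaguet and Rainer [8]. Their leader is informed, but her type does not enter the followers' dynamics, and the followers learn only from her control. A hidden state observed through private signals is treated in [9] and, for cooperative agents, in [10]. We know of no limit theorem for the model of [1] in which the empirical distribution itself signals the leader's type.

The difficulty is that two types of the leader may generate the same mean field. In a continuum, the mean field then says nothing about which one is present. With $N$ followers, the sampling error is only of order $N^{-1/2}$, but it is observed exactly and its law depends on the type. The information it carries does not vanish. Moreover, a change of policy of order $N^{-1/2}$ can change that information by order one.

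In this paper we determine the limit. We consider full commitment, a finite horizon, and the symmetric approximate equilibrium that the leader prefers. Policies may depend on entire histories in any way, and we assume neither monotonicity nor uniqueness.

1. For continuous data with a strictly positive semialgebraic follower kernel, the limit exists and is given by a backward recursion (Theorem 1).
2. If in addition the kernel does not depend on the mean field, the recursion has a finite-dimensional real state (Theorem 2).
3. The continuum model can err in either direction, even when its followers draw all Bayesian inferences from the mean field. Also, "semialgebraic" cannot be replaced by "Lipschitz" (Theorem 3).

Our approach draws on several earlier ideas. The discontinuity of information at pooling is familiar from rational expectations theory [11], and our second example adapts the mechanism of Grossman and Stiglitz [12]. Noise makes individuals negligible, as in [13]. We use the common agent of [14], the sequence form [15], and a saddle-point recursion in the spirit of Marcet and Marimon [16]. Exact Stackelberg values are unstable [17], so we use approximate equilibria and a penalty, as in [18]. Puiseux series were introduced into stochastic games by Bewley and Kohlberg [19]. Our recursion contains Gaussian integrals and is not semialgebraic, so a key step is to approximate it by semialgebraic functions uniformly in $N$. A related idea appears in the approximation of definable volumes [20].

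Section II gives the model, and Section III defines the value and the common agent's state. Section IV presents the master equation and the main theorem. Section V treats kernels that do not depend on the mean field, Section VI gives the examples, and Section VII concludes. The longer proofs are in the appendices.

### A. Notation

We write $[T]=\{1,\dots,T\}$ and $z_{k:t}=(z_k,\dots,z_t)$. For a nonnegative vector $u$, $|u|$ is the sum of its entries. The centered Gaussian density with covariance $S$ is $\varphi_S$, and $\Phi$ is the standard normal distribution function. A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. The constants $c,C>0$ depend only on the game and on the penalty $\lambda$ introduced below.

## II. Model

The leader has a type $\theta_t\in\Theta$ and an action $b_t\in\mathcal B$. Follower $i\in[N]$ has a type $x^i_t\in\mathcal X=\{0,\dots,d\}$, with $d\ge1$, and an action $a^i_t\in\mathcal A$. All these sets are finite. Let $e(0)=0$, let $e(1),\dots,e(d)$ be the unit vectors of $\mathbb R^d$, and let $\mathcal Z$ be the convex hull of these $d+1$ points. The mean field is
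$$z_t=\frac1N\sum_{i=1}^N e(x^i_t)\in\mathcal Z .$$

Initially $\theta_1\sim\pi_1$ and every follower has type $0$. Random initial types can be generated by the first transition, as in Section VI. At each $t\in[T]$ all players act simultaneously. Given the past, the next types have probability
$$P_t(\theta_{t+1}|\theta_t,b_t,z_t)\prod_{i=1}^N Q_t(x^i_{t+1}|\theta_t,b_t,z_t,x^i_t,a^i_t).$$
Follower $i$ receives $R^f_t(\theta_t,b_t,z_t,x^i_t,a^i_t)$. The leader receives the average over $i$ of $R^l_t(\theta_t,b_t,z_t,x^i_t,a^i_t)$. Rewards are added over time, and any discounting is included in them.

Everyone observes the public history $y_t=(z_{1:t},b_{1:t-1})$. The leader also observes $\omega_t=\theta_{1:t}$, and each follower also observes his own history $h_t=(x_1,a_1,\dots,a_{t-1},x_t)$. Nothing else is observed. Policies have the form $\sigma_t(b|y_t,\omega_t)$ for the leader and $\gamma_t(a|y_t,h_t)$ for a follower.

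**Assumption 1.** The functions $P_t,Q_t,R^l_t,R^f_t$ are continuous in $z$, and the rewards lie in $[-1,1]$. The kernel $Q_t$ is strictly positive and semialgebraic in $z$.

Thus $Q_t\ge q_*$ for some $q_*>0$. We extend all data to $z\in\mathbb R^d$ by the nearest-point projection onto $\mathcal Z$, which is semialgebraic.

## III. Preliminaries

### A. Stackelberg value

Let $J^l_N(\sigma,\gamma)$ be the leader's expected reward when every follower uses $\gamma$. Let $J^f_N(\sigma,\gamma,\gamma')$ be the expected reward of one follower who uses $\gamma'$ while the others use $\gamma$. The largest gain from deviating is
$$D_N(\sigma,\gamma)=\max_{\gamma'}J^f_N(\sigma,\gamma,\gamma')-J^f_N(\sigma,\gamma,\gamma).$$

**Definition 1.** For $\varepsilon\ge0$ and $\lambda>0$, the *Stackelberg value* and the *penalized value* are
$$V_N(\varepsilon)=\max\{J^l_N(\sigma,\gamma):D_N(\sigma,\gamma)\le\varepsilon\},\qquad U_N(\lambda)=\max_{\sigma,\gamma}\,\{J^l_N-\lambda D_N\}.$$

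For each $\sigma$, the followers play a finite symmetric game with perfect recall. It has a symmetric equilibrium in behavior policies by the theorems of Nash and Kuhn, so the constraint is feasible.

For comparison, we define the *continuum model*. There a single follower has no effect on the mean field, and $z_{t+1}$ equals the mean of $e(x_{t+1})$ for a follower who uses $\gamma$ along the realized $(\omega_t,y_t,b_t)$. Followers may still learn from the mean field. We write $V^{\rm mf}(\varepsilon)$ for the supremum of the leader's reward over the $\varepsilon$-equilibria of this model.

### B. Common agent approach

As in [14], a fictitious agent sees the public history and prescribes how the players respond to their private histories.

Along a public history, a follower policy determines the products $\rho_k(h_k,a_k)=\prod_{j\le k}\gamma_j(a_j|y_j,h_j)$. A *plan of length $t$* is any nonnegative array $\rho=(\rho_k)_{k\le t}$ with
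$$\sum_a\rho_k(h_k,a)=\rho_{k-1}(h_{k-1},a_{k-1}),\qquad\rho_0=1 .$$
Let $\operatorname{Ext}(\rho)$ be the polytope of its extensions by one period.

A *node* at time $t$ is a pair $n=(y_t,\rho)$, where $\rho$ has length $t-1$ and $z_2,\dots,z_t$ may be any points of $\mathbb R^d$. A *state* is a triple $(n,\pi,\mu)$. Here $\pi$ is a belief on $\Theta^t$, and $\mu$ is a second plan of length $t-1$, which belongs to a deviating follower. The initial state consists of $y_1$, the prior $\pi_1$ and two empty plans.

Fix a noise level $s\in(0,1]$, which stands for $N^{-1/2}$. For a node and a path $\omega\in\Theta^t$, put
$$q_\omega(h_t)=\prod_{k<t}Q_k(x_{k+1}|\theta_k,b_k,z_k,x_k,a_k),\qquad p_\omega(h_t)=\rho_{t-1}(h_{t-1},a_{t-1})\,q_\omega(h_t).$$
Then $p_\omega$ is a probability law on private histories. Let $M_\omega$ and $\Sigma_\omega$ be the mean and covariance of $Y(h_t)=(e(x_2),\dots,e(x_t))$ under $p_\omega$. The *residual* is
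$$\zeta_\omega=(z_{2:t}-M_\omega)/s .$$

An extension $\rho^+\in\operatorname{Ext}(\rho)$ and an action $b$ determine, for each $\omega$, the law of $(Y,e(x_{t+1}))$. Let $m_{\omega,b}$ be the mean of its last block. Take a centered Gaussian vector with the same covariance, and let $f_{\omega,b}$ be the density of its last block given that the earlier blocks equal $\zeta_\omega$:
$$f_{\omega,b}(\xi)=\varphi_{S_{\omega,b}}(\xi-K_{\omega,b}\zeta_\omega).$$
Here $K_{\omega,b}$ is the regression matrix and $S_{\omega,b}$ is the Schur complement. At $t=1$ there is no conditioning.

Each sequence $x_{2:t}$ has probability at least $q_*^T$, and $Y$ takes the value $0$ and every unit vector. With an independent copy $Y'$, this gives
$$v^\top\Sigma_\omega v=\tfrac12\,\mathbb E\,(v\cdot(Y-Y'))^2\ge q_*^{2T}\|v\|^2 .$$
The same holds one period later. Hence $\|K_{\omega,b}\|\le C$ and $cI\preceq S_{\omega,b}\preceq CI$ at every node.

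Suppose the leader's prescription is $\sigma(b|\omega)$ and the public observes $(b,z)$. The next node is $n^+=((y_t,b,z),\rho^+)$. The next belief is $\pi^+=u/|u|$, where
$$u(\omega,\theta')=\pi(\omega)\,\sigma(b|\omega)\,P_t(\theta'|\theta_t,b,z_t)\;f_{\omega,b}\!\Big(\frac{z-m_{\omega,b}}{s}\Big).\tag{1}$$
For $\mu^+\in\operatorname{Ext}(\mu)$, the penalized reward is
$$r_t(\omega,b)=\sum_{h_t,a}q_\omega(h_t)\Big[\rho^+_t(h_t,a)R^l_t+\lambda\big(\rho^+_t(h_t,a)-\mu^+_t(h_t,a)\big)R^f_t\Big],\tag{2}$$
with both rewards evaluated at $(\theta_t,b,z_t,x_t,a)$. For a function $F$ of the next state, define
$$G_t[F]=\sum_{\omega,b}\pi(\omega)\sigma(b|\omega)\Big\{r_t(\omega,b)+\int_{\mathbb R^d}f_{\omega,b}(\xi)\,F(n^+,\pi^+,\mu^+)\,d\xi\Big\}.\tag{3}$$
In the term indexed by $(\omega,b)$, the pair $(n^+,\pi^+)$ is computed from the observation $(b,\;m_{\omega,b}+s\xi)$.

## IV. Master Equation for the Limit

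### A. Backward recursion

Setting $s=0$ would discard the information in (1). We instead treat $s$ as an infinitesimal.

Let $\mathbb F$ be the field of germs at $0^+$ of semialgebraic functions of $s$. Each germ is a convergent Puiseux series $\sum_{k\ge k_0}c_ks^{k/j}$, for some positive integer $j$ [21]. We write $v\ge0$ if $v(s)\ge0$ for all small $s$. For a bounded germ, $\operatorname{st}v=\lim_{s\to0}v(s)$.

A *germ state* is a state in which

- the entries of $z_{2:t}$ and $\rho$ belong to $\mathbb F$,
- $\pi$ and $\mu$ are real, and
- $\zeta_\omega$ is bounded whenever $\pi(\omega)>0$.

Since $Q$ is semialgebraic, an extension $\rho^+$ with entries in $\mathbb F$ gives $m_{\omega,b}$, $K_{\omega,b}$ and $S_{\omega,b}$ with entries in $\mathbb F$.

At a germ state we read (1)–(3) as follows. Paths with $\pi(\omega)=0$ are dropped, and $P_t$ and $r_t$ are replaced by their limits as $s\to0$. The density $f_{\omega,b}$ has mean $\operatorname{st}(K_{\omega,b}\zeta_\omega)$ and covariance $\operatorname{st}S_{\omega,b}$. It is evaluated at $\operatorname{st}v$ for a bounded argument $v$, and is $0$ at an unbounded one. The variable $\xi$ is real. By (1), the next state is again a germ state. We call the resulting expression $\bar G_t[F]$.

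Thus two paths of the leader are told apart if their predicted mean fields differ by more than $O(s)$. Otherwise the followers receive a Gaussian signal about them.

1. Set $H^\lambda_{T+1}=0$.
2. For $t=T,\dots,1$ and every germ state, set
$$H^\lambda_t(n,\pi,\mu)=\sup_{\sigma,\ \rho^+}\ \min_{\mu^+\in\operatorname{Ext}(\mu)}\ \bar G_t[H^\lambda_{t+1}].\tag{4}$$
Here $\sigma(b|\omega)$ and $\mu^+$ are real, and $\rho^+$ ranges over the extensions of $\rho$ with entries in $\mathbb F$.
3. Let $H(\lambda)$ be the value of $H_1^\lambda$ at the initial state, and put $V=\inf_{\lambda>0}H(\lambda)$.

Equation (4) is the master equation. It does not involve $N$.

**Theorem 1.** *Under Assumption 1, the recursion (4) is well defined and $U_N(\lambda)\to H(\lambda)$ for every $\lambda>0$. Moreover,*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}V_N(\varepsilon)=\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}V_N(\varepsilon)=V .$$

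*Proof.* The convergence of $U_N(\lambda)$ is proved in four steps.

- Lemma 1 (Appendix A) replaces the game by one with Gaussian public signals on a lattice, uniformly over all policies.
- Lemma 2 (Appendix B) gives a recursion for the penalized value of that game.
- Lemmas 3 and 4 (Appendix C) replace the lattice sums by integrals, and show that the resulting values are uniform limits of semialgebraic functions.
- Lemma 5 (Appendix D) lets $s\to0$ and obtains (4).

It remains to remove the penalty. By definition $V_N(\varepsilon)\le U_N(\lambda)+\lambda\varepsilon$. Conversely, given $\varepsilon>0$, take $\lambda=2T/\varepsilon$. An exact equilibrium exists, so $U_N(\lambda)\ge-T$. A maximizer in $U_N(\lambda)$ therefore has $\lambda D_N\le2T$, that is, $D_N\le\varepsilon$. Hence $V_N(\varepsilon)\ge U_N(2T/\varepsilon)$. Letting $N\to\infty$ gives
$$V\le\liminf_NV_N(\varepsilon)\le\limsup_NV_N(\varepsilon)\le\inf_{\lambda>0}\{H(\lambda)+\lambda\varepsilon\}.$$
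The right side tends to $V$ as $\varepsilon\downarrow0$. ∎

**Remark 1.** If $Q$ does not depend on the leader's type, the Gaussian factor in (1) is the same for all $\omega$ and cancels. The new mean field is then uninformative, as in the belief update of [1].

**Remark 2.** The leader may have a single action, and $R^l$ is arbitrary. So Theorem 1 also applies, under Assumption 1, to games with a hidden common state and no leader. It gives the limiting extreme values of any expected total reward over symmetric approximate equilibria.

## V. Special Case: When the Followers' Kernel Does Not Depend on the Mean Field

Suppose $Q_t$ does not depend on $z$. The rewards and the leader's kernel may still depend on it.

Call a germ *affine* if it equals $v^0+sv^1$ with $v^0,v^1$ real. Now $M_\omega$ and $m_{\omega,b}$ are linear functions of the plan with real coefficients. An affine extension at an affine node therefore leads only to affine nodes.

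Let $\hat H^\lambda_t$ be the solution of (4) on affine germ states, with the supremum restricted to affine $\rho^+$. This is a recursion on finitely many real variables. The common agent chooses a plan $\rho^0$ and a feasible direction $\rho^1$, which give $m_{\omega,b}=m^0_{\omega,b}+sm^1_{\omega,b}$. The public then observes
$$z^0_{t+1}=m^0_{\omega,b},\qquad z^1_{t+1}=m^1_{\omega,b}+\xi,\qquad\xi\sim f_{\omega,b}.\tag{5}$$
The first coordinate is the usual mean field. The second is a Gaussian signal. Its covariance is fixed by $\rho^0$, while $\rho^1$ moves its mean at no current cost.

**Theorem 2.** *Suppose Assumption 1 holds and $Q$ does not depend on $z$. Then $\hat H^\lambda_1=H(\lambda)$ at the initial state, for every $\lambda>0$. Hence the limit $V$ is determined by the finite-dimensional recursion with observations (5).*

*Proof.* Every series can be replaced by an affine one with the same pooling pattern and nearly the same rewards. The details are in Appendix E. ∎

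## VI. Examples

**Theorem 3.**

*(a) For every $\delta>0$, some game satisfying Assumption 1 has $V^{\rm mf}(0)\ge\frac12-\delta$ and $V\le\delta$.*

*(b) Among the two-period games satisfying Assumption 1 with $|\Theta|=|\mathcal X|=|\mathcal A|=2$ and $|\mathcal B|=1$, there is a nonempty set, open in the supremum norm of the data, on which $V^{\rm mf}(\varepsilon)\le0.1$ for all small $\varepsilon$ and $V\ge\liminf_NV_N(0)\ge0.3$.*

*(c) Some game satisfies Assumption 1 with "semialgebraic" replaced by "Lipschitz" and has, for every $\varepsilon\ge0$,*
$$\liminf_NV_N(\varepsilon)\le0.43+\varepsilon,\qquad\limsup_NV_N(\varepsilon)\ge\tfrac12 .$$

The three subsections below prove the three parts. In each, the leader has one action, so the conclusions do not depend on how commitment is modeled. Her type is constant and uniform on two values. Unspecified rewards are zero, and unspecified follower transitions are uniform.

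### A. Sticky preferences

This example borrows the persistent preferences of the technology adoption model in [1]. Here the leader's secret is whether preferences persist.

Let $T=3$, $\Theta=\mathcal A=\{0,1\}$ and $0<\kappa<1$. The type $x_2$ is uniform on $\mathcal X$. With probability $\theta\kappa$ it is kept at time 3, and otherwise it is redrawn uniformly. At time 3 each follower guesses $\theta$, with $R^f_3=\mathbf 1\{a=\theta\}$ and $R^l_3=\mathbf 1\{a\ne\theta\}$.

In the continuum model, $z_2$ and $z_3$ are uniform under both types. The two laws of $(x_2,x_3)$ are within $\kappa$ in total variation. Every guess is therefore wrong with probability at least $(1-\kappa)/2$, so $V^{\rm mf}(0)\ge(1-\kappa)/2$.

With $N$ followers, let $\bar z$ and $\Sigma$ be the mean and covariance of $e(x_2)$. Given $\theta$, the vector $\sqrt N(z_2-\bar z,\,z_3-\bar z)$ converges in law to a centered Gaussian vector. Its density $g_\theta$ has covariance
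$$\begin{pmatrix}\Sigma&\theta\kappa\Sigma\\ \theta\kappa\Sigma&\Sigma\end{pmatrix}.$$
A follower can guess the type whose density is larger at the observed point. The set $\{g_0=g_1\}$ is null, so his error probability tends to
$$\frac12\int\min(g_0,g_1)\le\frac12\int\sqrt{g_0g_1}=\frac{\beta^d}{2},\qquad\beta=\frac{(1-\kappa^2)^{1/4}}{(1-\kappa^2/4)^{1/2}}<1 .$$
In an $\varepsilon$-equilibrium the error exceeds that of this test by at most $\varepsilon$. Hence $V\le\beta^d/2$. Taking $\kappa$ small and then $d$ large proves (a).

### B. Costly information

Let $T=2$, $\Theta=\{-1,1\}$ and $\mathcal X=\mathcal A=\{0,1\}$. Set
$$Q_1(1|\theta,a=1)=0.5+0.3\theta,\qquad Q_1(1|\theta,a=0)=0.5-0.2\theta,$$
$$R^f_1=-0.05a,\qquad R^l_1=a,\qquad R^f_2=\mathbf 1\{2a-1=\theta\}.$$
A follower can thus pay $0.05$ to raise the accuracy of his private signal from $0.7$ to $0.8$, and the leader wants him to pay.

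If followers pay with probability $\alpha$, the mean of $z_2$ is $m_\theta(\alpha)=0.5+\theta(0.5\alpha-0.2)$. The two types pool exactly at $\alpha^*=0.4$. Let $\Delta(\alpha)$ be the gain from paying in the continuum model, for a follower who then guesses optimally. For $\alpha\ne\alpha^*$ the mean field reveals $\theta$, so $\Delta(\alpha)=-0.05$. At $\alpha^*$ it reveals nothing, so $\Delta(\alpha^*)=0.05$.

Now perturb all the data slightly. The functions $m_\theta$ remain affine, and they cross at a single point $\alpha^*\in(0.39,0.41)$. The mean field still reveals nothing at $\alpha^*$ and reveals $\theta_1$ elsewhere. Under each of these two information structures, rewards change by a uniformly small amount. Therefore
$$\Delta(\alpha^*)\ge0.04,\qquad\Delta(\alpha)\le-0.04\quad(\alpha\ne\alpha^*),$$
and the leader's reward is within $0.01$ of $\alpha$.

A deviation gains at least $0.04(1-\alpha^*)$ at $\alpha^*$, and at least $0.04\alpha$ elsewhere. For $\varepsilon\le0.002$, every $\varepsilon$-equilibrium thus has $\alpha\le0.05$. This gives $V^{\rm mf}(\varepsilon)\le0.1$.

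With $N$ followers, a follower learns the number of others who have type 1, which is binomial with parameters $N-1$ and $m_\theta(\alpha)$. His gain $\Delta_N(\alpha)$ from paying is continuous in $\alpha$. It converges to $\Delta(\alpha)$ for each $\alpha$: the count identifies $\theta_1$ in the limit if $\alpha\ne\alpha^*$, and is independent of $\theta_1$ if $\alpha=\alpha^*$.

For large $N$, therefore, $\Delta_N$ has a zero $\alpha_N\in(\alpha^*,\alpha^*+0.01)$. The others' final actions do not affect a follower. So paying with probability $\alpha_N$ and then acting optimally is an exact equilibrium, and it gives the leader at least $0.38$. Together with Theorem 1 this proves (b).

The recursion of Section V does contain such an equilibrium. In the unperturbed game, take $\alpha=0.4+ws$ with $w>0$. By (5), $2z^1_2$ is normal with mean $\theta w$ and variance 1. A follower with private accuracy $p$ then guesses correctly with probability
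$$A(p,w)=p\,\Phi\Big(w+\frac{\ell}{2w}\Big)+(1-p)\,\Phi\Big(w-\frac{\ell}{2w}\Big),\qquad\ell=\log\frac p{1-p}.$$
He is indifferent when $A(0.8,w)-A(0.7,w)=0.05$. Numerically, $w\approx0.66$ is a root.

### C. A Lipschitz kernel with no limit

Keep the rewards of Section VI-A, and let $\mathcal X=\{0,1\}$. Let $x_2$ be uniform and set
$$Q_2(1|\theta,z)=\tfrac12+\theta\,\psi(z-\tfrac12),\qquad\psi(v)=\frac v2\,\sin^2\!\Big(\log\log\frac1{|v|}\Big),\quad\psi(0)=0 .$$
On $[-\frac12,\frac12]$ we have $|\psi|\le\frac14$, and $\psi'$ is bounded away from the single point $0$, where $\psi$ is continuous. More precisely, $|\psi'(v)|\le\frac12(1+1/\log2)$ for all $v\neq0$. So the kernel is positive and Lipschitz.

Given $(z_2,z_3)$, a follower's own types have the same law under both values of $\theta$. His least error probability $e_N$ is thus that of the Bayes test based on $(z_2,z_3)$, and $e_N\le V_N(\varepsilon)\le e_N+\varepsilon$.

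Put $v=z_2-\frac12$. Then $2\sqrt N\,v$ converges in law to a standard normal variable $\xi$, and $\log\log(1/|v|)-\log\log\sqrt N\to0$ in probability. Along a subsequence on which $\sin^2(\log\log\sqrt N)\to\tau$, it follows that $2\sqrt N\psi(v)$ converges in law to $\tau\xi/2$.

By the de Moivre–Laplace theorem, the Bayes error between the binomial laws with success probabilities $\frac12$ and $\frac12+w/(2\sqrt N)$ tends to $\Phi(-|w|/2)$, locally uniformly in $w$. Hence
$$e_N\to\mathbb E\,\Phi(-\tau|\xi|/4)$$
along the subsequence. Both $\tau=0$ and $\tau=1$ occur, because $\log\log\sqrt N$ diverges with vanishing increments. The two limits are $\frac12$ and $\arctan(4)/\pi<0.43$. This proves (c). ∎

## VII. Conclusion

For strictly positive semialgebraic follower kernels, we have identified the large-population limit of the informed leader's commitment value over symmetric approximate equilibria. Sampling fluctuations vanish from the rewards but remain in the beliefs, so the master equation has to retain them.

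Several cases remain open. For exact equilibria, the theorem gives only $\limsup_NV_N(0)\le V$. Asymmetric policies can change the covariances and are not covered. Neither are kernels with zero entries, such as the infection model of [1]. Finally, the state of our recursion grows with time, and we make no claim that it can be solved efficiently.

## Appendix A: Gaussian approximation

Let $s=N^{-1/2}$. In the *lattice game*, the population policy $\gamma$ generates the plans. Given $(\omega_t,y_t,b_t)$, the next mean field is drawn from $N^{-1}\mathbb Z^d$ with probabilities
$$s^d f_{\omega,b}\big((z-m_{\omega,b})/s\big)\big/Z_{\omega,b},\tag{6}$$
independently of $\theta_{t+1}$. The normalizer $Z_{\omega,b}$ is a Riemann sum of mesh $s$ for a Gaussian density, so it equals $1+o(1)$ uniformly. One tagged follower uses $\gamma'$, moves according to $Q$, and has no effect on the public history. Policies are extended arbitrarily to all lattice histories.

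**Lemma 1.** *For each $t$, the total variation distance between the laws of $(\omega_t,y_t,h_t)$ in the $N$-follower game and in the lattice game tends to $0$, uniformly in $(\sigma,\gamma,\gamma')$. Here $h_t$ is the history of the follower who uses $\gamma'$.*

*Proof.* The case $t=1$ is trivial. Let $D=d(t-1)$ and fix $(\omega,y)$. This fixes the prescriptions and kernels at all earlier times. Let $p'_\omega$ be defined like $p_\omega$ from $\gamma'$, and put
$$w=\pi_1(\theta_1)\prod_{k<t}\sigma_k(b_k|y_k,\omega_k)\,P_k(\theta_{k+1}|\theta_k,b_k,z_k)\le1 .$$
Sum over the histories of the other followers that produce the counts in $y$. The true probability of $(\omega,y,h)$ is then
$$w\,p'_\omega(h)\ \Pr\big(Y_2+\dots+Y_N=Nz_{2:t}-Y(h)\big),\tag{7}$$
where the $Y_i$ are independent copies of $Y$ under $p_\omega$.

The characteristic function $\chi$ of $Y$ satisfies
$$1-|\chi(v)|^2=\mathbb E\big[1-\cos(v\cdot(Y-Y'))\big]\ge q_*^{2T}\sum_j(1-\cos v_j).$$
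Hence $|\chi(v)|\le e^{-c\|v\|^2}$ on $[-\pi,\pi]^D$. Apply Fourier inversion and rescale $v$ by $s$. This bound dominates the integrand, and the Taylor expansion of $\chi$ at $0$ is uniform because $Y$ is bounded. The last factor of (7) is therefore
$$s^D\big(\varphi_{\Sigma_\omega}(\zeta_\omega)+o(1)\big),$$
uniformly in the policies and in $(\omega,y,h)$.

The covariance at each earlier node is a leading block of $\Sigma_\omega$. The conditional densities in (6) thus multiply to $\varphi_{\Sigma_\omega}(\zeta_\omega)$, and the probability of $(\omega,y,h)$ in the lattice game is
$$w\,p'_\omega(h)\,s^D\varphi_{\Sigma_\omega}(\zeta_\omega)\,(1+o(1)).$$
So the two probabilities differ by $o(s^D)$ uniformly.

Let $E_L$ be the event $\|\zeta_\omega\|_\infty\le L$. Fix $\omega$ and the leader's actions. The block of $M_\omega$ for time $k$ depends only on $z_{1:k-1}$, so $E_L$ contains at most $(2L/s+1)^D$ sequences $z_{2:t}$. The total difference on $E_L$ is therefore $o(1)$ for each fixed $L$.

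In the lattice game, each new block of the residual equals $K_{\omega,b}\zeta_\omega$ plus a term with bounded conditional second moment. Hence $\mathbb E\|\zeta_\omega\|^2\le C$, and the complement of $E_L$ has probability at most $C/L^2$. Both laws have mass one, so their distance is at most $o(1)+C/L^2$. Let $L\to\infty$. ∎

## Appendix B: Recursion for the lattice game

Start the lattice game from any state at time $t$, and define
$$U^N_t(n,\pi,\mu)=\sup_{\sigma_{t:T},\,\gamma_{t:T}}\ \inf_{\gamma'_{t:T}}\ \mathbb E\sum_{k=t}^Tr_k(\omega_k,b_k),$$
where $\gamma$ extends $\rho$ and $\gamma'$ extends $\mu$.

In the lattice game started at time 1, the tagged follower's pair $(h_k,a_k)$ has conditional law $q_\omega\mu_k$ given $(\omega_k,y_k,b_k)$. In the $N$-follower game, symmetry lets us compute the leader's reward from one follower who uses $\gamma$. Lemma 1 and (2) therefore give
$$U_N(\lambda)=U^N_1(\text{initial state})+o(1).\tag{8}$$

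Let $G^N_t$ denote (3) with the lattice law (6) in place of the Gaussian law, both in the integral and in the Bayes rule (1).

**Lemma 2.** *Uniformly over states,*
$$U^N_t=\sup_{\sigma,\rho^+}\ \inf_{\mu^+}\ G^N_t[U^N_{t+1}]+O(s^{d/2}).$$

*Proof.* Fix $(\sigma,\rho^+)$. Let $j$ range over the observations $(b,z)$ of positive probability $p_j$. By (6), $p_j\le Cs^d$. Neither $p_j$ nor the next node and belief $(n^+_j,\pi^+_j)$ depend on $\mu^+$.

Fix a continuation $\kappa_j$ of $(\sigma,\gamma)$ after observation $j$. The deviator can optimize separately after each private pair $(h_t,a_t)$, and these pairs carry the nonnegative weights $\mu^+_t(h_t,a_t)$. So the infimum of the future penalized reward is an affine function $\ell_j(\kappa_j;\mu^+)$ of $\mu^+$, with coefficients bounded by $C$. By definition,
$$\sup_{\kappa_j}\ell_j(\kappa_j;\mu^+)=U^N_{t+1}(n^+_j,\pi^+_j,\mu^+).$$

Let $\mathcal L$ be the set of affine functions
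$$\mu^+\mapsto\mathbb E\,r_t+\sum_jp_j\,\ell_j(\kappa_j;\mu^+)$$
obtained from all families $(\kappa_j)$. We identify each function with its coefficient vector, whose dimension does not depend on $N$. The best penalized reward given $(\sigma,\rho^+)$ is $\sup_{\ell\in\mathcal L}\min_{\mu^+}\ell(\mu^+)$.

The set $\mathcal L$ is almost convex, by the following form of the Shapley–Folkman argument. Take a finite convex combination of its elements. Independently for each $j$, select the $j$th continuation of one of these elements, using the weights of the combination as probabilities. The resulting random element of $\mathcal L$ has the combination as its mean, and has total variance at most $C\sum_jp_j^2\le Cs^d$. So every point of $\operatorname{conv}\mathcal L$ lies within $Cs^{d/2}$ of $\mathcal L$.

We may therefore replace $\mathcal L$ by $\operatorname{conv}\mathcal L$ at a cost of $O(s^{d/2})$. The map $(\ell,\mu^+)\mapsto\ell(\mu^+)$ is affine in each variable, and $\operatorname{Ext}(\mu)$ is compact and convex. The minimax theorem then exchanges the supremum and the minimum. For fixed $\mu^+$, the supremum separates over $j$ and equals $G^N_t[U^N_{t+1}]$. ∎

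## Appendix C: Semialgebraic approximation

Call a bounded function on a semialgebraic set *tame* if it is a uniform limit of semialgebraic functions. We use three standard facts [21], [22].

- The supremum or infimum of a bounded semialgebraic function over the nonempty fibers of a semialgebraic family is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- In a semialgebraic family of functions of one real variable, each function is monotone on the pieces of a partition into points and intervals. The number of pieces is bounded over the family.

By the first fact, tame functions are closed under such suprema and infima. They are also closed under sums, products, uniform limits and precomposition with semialgebraic maps. By the Weierstrass theorem, continuous functions on compact semialgebraic sets are tame. So is $(S,v)\mapsto\varphi_S(v)$ on $\{cI\preceq S\preceq CI\}\times\mathbb R^d$, since it is continuous and vanishes uniformly at infinity.

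**Lemma 3.** *Let $I(p,\xi)$ be tame on $\mathcal P\times\mathbb R^d$, with $|I|\le Ce^{-c\|\xi\|^2}$. Then, uniformly in $p\in\mathcal P$ and $\xi_0\in\mathbb R^d$,*
$$h^d\sum_{\xi\in\xi_0+h\mathbb Z^d}I(p,\xi)\longrightarrow\int I(p,\xi)\,d\xi\qquad(h\to0).$$
*The integral is a tame function of $p$.*

*Proof.* Outside a large cube, the integral and all sums with $h\le1$ are uniformly small. On the cube, approximate $I$ uniformly by a semialgebraic function. It is then enough to treat a bounded semialgebraic $I$ that vanishes outside the cube.

By the third fact, the total variation of $I$ along lines parallel to the axes is bounded, uniformly in $p$ and in the line. Replacing integration by summation in one coordinate at a time thus costs $O(h)$ uniformly. For fixed $h$ and $\xi_0$, the sum is finite and semialgebraic in $p$. Hence the integral is tame. ∎

For real $s\in(0,1]$ and real states, define
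$$W^s_{T+1}=0,\qquad W^s_t=\sup_{\sigma,\rho^+}\ \min_{\mu^+}\ G_t[W^s_{t+1}].$$

**Lemma 4.**

*(i) $W^s_t$ is bounded and Lipschitz in $(\pi,\mu)$, and $G_t[W^s_{t+1}]$ is Lipschitz in $(\pi,\sigma,\mu^+)$. The constants do not depend on $s$, $n$ or $\rho^+$.*

*(ii) Both functions are tame jointly in $s$ and all their other arguments.*

*(iii) With $s=N^{-1/2}$, we have $U^N_t-W^s_t\to0$ uniformly over states.*

*Proof.* We use backward induction, with $F=W^s_{t+1}$. It is tame, hence Borel, so the integrals exist.

(i) Extend $F$ to nonnegative vectors by $F(n,u,\mu)=|u|\,F(n,u/|u|,\mu)$, with value $0$ at $u=0$. The extension is Lipschitz in $u$, because
$$\Big\|\frac u{|u|}-\frac{\tilde u}{|\tilde u|}\Big\|_1\le\frac{2\|u-\tilde u\|_1}{|u|}.\tag{9}$$
The integral part of (3) equals
$$\sum_b\int F(n^+,u,\mu^+)\,s^{-d}\,dz,\tag{10}$$
with $u$ given by (1). The map from the array $\pi(\omega)\sigma(b|\omega)$ to $u$ is linear, and has norm one from $\ell^1$ into $L^1(s^{-d}dz)$. Also, $r_t$ is bounded by $1+2\lambda$ and is Lipschitz in $\mu^+$. This proves the claim for $G_t$.

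An extension of $\mu$ is obtained by multiplying its last layer by action probabilities. Using the same probabilities for two plans shows that $\operatorname{Ext}(\mu)$ is Lipschitz in $\mu$ for the Hausdorff distance. The claim for $W^s_t$ follows.

(ii) In the term $(\omega,b)$ of (3), translate the variable so that
$$z=m_{\omega,b}+s(K_{\omega,b}\zeta_\omega+\xi).$$
The integrand, including its weight, becomes
$$I=u_\omega\,F(n^+,u/|u|,\mu^+),\qquad u_\omega=\sum_{\theta'}u(\omega,\theta')=\pi(\omega)\sigma(b|\omega)\varphi_{S_{\omega,b}}(\xi),$$
with $I=0$ if $u=0$. Thus $|I|\le Ce^{-c\|\xi\|^2}$.

The node $n^+$ is semialgebraic in all the variables, including $s$ and $\xi$. So are the covariance and the argument of each Gaussian density in (1). Hence the entries of $u$ are tame. This is where we use that $Q$ is semialgebraic: the arguments contain differences of means divided by $s$, which a uniform approximation of $Q$ would not control.

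Regard $u$ for a moment as a free, bounded, nonnegative variable. Then $I$ is tame, and by (9) it is uniformly Lipschitz in $u$. Substituting nonnegative semialgebraic approximations of the actual $u$ shows that the actual integrand is tame. By Lemma 3 its integral is tame. Since $r_t$ is tame, so are $G_t[F]$ and $W^s_t$.

(iii) The expression $G^N_t[F]$ is obtained from (10) by taking the lattice sum and dividing each $u(\omega,\cdot)$ by $Z_{\omega,b}$. The extension of $F$ is Lipschitz, so dropping these normalizers costs $o(1)$.

What remains is a finite sum of Riemann sums of mesh $s$ for the integrands $I$. Lemma 3, with $s$ among the parameters, gives $G^N_t[F]-G_t[F]\to0$ uniformly. Finally,
$$\big|G^N_t[U^N_{t+1}]-G^N_t[F]\big|\le\sup|U^N_{t+1}-F|\to0$$
by induction. Lemma 2 completes the proof. ∎

## Appendix D: Vanishing noise

**Lemma 5.** *The recursion (4) is well defined, and at every germ state*
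$$\lim_{s\to0}W^s_t(n(s),\pi,\mu)=H^\lambda_t(n,\pi,\mu).$$

*Proof.* The claim is trivial at $T+1$. Assume it at $t+1$. Fix a real $\sigma$, a germ extension $\rho^+$ and a real $\mu^+$.

Take $(\omega,b)$ with $\pi(\omega)\sigma(b|\omega)>0$, and take $\xi\in\mathbb R^d$. Put $z(s)=m_{\omega,b}(s)+s\xi$. For each $\omega'$ with $\pi(\omega')>0$, the mean and covariance of $f_{\omega',b}$ converge as $s\to0$, because $\zeta_{\omega'}$ is bounded. The argument $(z-m_{\omega',b})/s$ is a germ, so it either converges or tends to infinity in norm.

The vector $u$ in (1) therefore converges to the vector used in $\bar G_t$. That vector is nonzero, because $u_\omega>0$. Hence the posteriors converge. By the induction hypothesis and Lemma 4(i),
$$W^s_{t+1}(n^+(s),\pi^+(s),\mu^+)\to H^\lambda_{t+1}(n^+,\pi^+,\mu^+).$$
In particular, the limit is bounded and Borel in $\xi$. Dominated convergence gives $G_t[W^s_{t+1}]\to\bar G_t[H^\lambda_{t+1}]$. By Lemma 4(i) the convergence is uniform in $\mu^+$, and the limit is continuous in $\mu^+$.

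Let $g(s,\sigma,\rho^+)=\min_{\mu^+}G_t[W^s_{t+1}]$ at the state $(n(s),\pi,\mu)$. We have shown that
$$g(s,\sigma,\rho^+(s))\to\min_{\mu^+}\bar G_t[H^\lambda_{t+1}].\tag{11}$$
Taking the supremum over $\sigma$ and the germs $\rho^+$ gives $\liminf_sW^s_t\ge H^\lambda_t$.

For the reverse inequality, fix $\delta>0$. By Lemma 4(ii), $g$ is tame on the semialgebraic set
$$\{(s,\sigma,\rho^+):0<s<s_0,\ \rho^+\in\operatorname{Ext}(\rho(s))\},$$
for some $s_0>0$. Choose a semialgebraic $\tilde g$ within $\delta$ of $g$. The $\delta$-maximizers of $\tilde g(s,\cdot,\cdot)$ form a semialgebraic family of nonempty sets, so they have a semialgebraic selection $(\sigma(s),\rho^+(s))$. This selection is $3\delta$-optimal for $g$ at every small $s$.

By Lemma 4(i), replacing $\sigma(s)$ by its limit costs $o(1)$. The curve $\rho^+(s)$ is a germ extension, so (11) gives $\limsup_sW^s_t\le H^\lambda_t+3\delta$. ∎

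At the initial state, (8), Lemma 4(iii) and Lemma 5 give $U_N(\lambda)\to H(\lambda)$, as required in Theorem 1.

## Appendix E: Proof of Theorem 2

We omit the superscript $\lambda$.

*Step 1: regularity.* We claim that $\hat H_t$ is well defined, bounded, and uniformly Lipschitz in $\pi$, $\mu$ and the coefficients $z^1_{2:t}$. Here $\pi$ ranges over beliefs supported on the paths with bounded residual. That set of paths does not depend on $z^1_{2:t}$.

Assume the claim at $t+1$. The integrands in (3) are then continuous in $\xi$. With the homogeneous extension of Lemma 4, the integral part of $\bar G_t[\hat H_{t+1}]$ is
$$\sum_b\sum_{z^0}\int\hat H_{t+1}(n^+,u,\mu^+)\,dz^1,$$
where
$$u(\omega,\theta')=\pi(\omega)\sigma(b|\omega)P_t(\theta'|\theta_t,b,z_t^0)\,\mathbf 1\{m^0_{\omega,b}=z^0\}\,f_{\omega,b}(z^1-m^1_{\omega,b}).$$
Changing $z^1_{2:t}$ affects $u$ only through the means of the densities $f_{\omega,b}$. These densities are uniformly Lipschitz in their means for the $L^1$ norm. The claim now follows as in Lemma 4(i).

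The supremum that defines $\hat H_t$ is over a smaller set than the one in (4). By induction, $\hat H_t\le H_t$ on affine states.

*Step 2: affine approximation.* Write a bounded germ as $v=v^<(s)+sv^1+o(s)$, where $v^<$ is the finite sum of its terms with exponent in $[0,1)$. For real $\eta>0$, define the affine germ
$$v_\eta=v^<(\eta)+sv^1 .$$
The map $v\mapsto v_\eta$ is $\mathbb R$-linear and fixes $1$ and $s$. Also, $\operatorname{st}v_\eta\to\operatorname{st}v$ as $\eta\to0$. For each $v$ and all small $\eta$:

- if $v\ge0$, then $v_\eta\ge0$;
- $v_\eta/s$ is bounded if and only if $v/s$ is, and then they have the same limit.

Indeed, if $v^<\ne0$, then $v^<(\eta)$ is nonzero and has the sign of the leading coefficient of $v$. If $v^<=0$, then $v_\eta=s\operatorname{st}(v/s)$.

Apply this map to each entry of a node $n$, and call the result $n_\eta$. The equality constraints on plans are linear with real coefficients, and so is $M_\omega$. If $(n,\pi,\mu)$ is a germ state, then $(n_\eta,\pi,\mu)$ is therefore an affine germ state for small $\eta$.

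*Step 3: comparison.* We show by backward induction that, at every germ state,
$$\liminf_{\eta\to0}\hat H_t(n_\eta,\pi,\mu)\ge H_t(n,\pi,\mu).\tag{12}$$

Fix $\sigma$ and a germ extension $\rho^+$. For small $\eta$, the plan $\rho^+_\eta$ is an affine extension of $\rho_\eta$. By linearity its predicted means are $(m_{\omega,b})_\eta$. The successor of $n_\eta$ at $(\omega,b,\xi)$ is thus exactly $(n^+)_\eta$.

Apply Step 2 to the finitely many germs $z_{2:t}-M_\omega$ and $m_{\omega,b}-m_{\omega',b}$. For small $\eta$, the same ones are of order $s$, with the same coefficients of $s$. The covariances, the rewards and $P_t$ depend continuously on the constant terms, which converge as $\eta\to0$. Hence the densities $f_{\omega,b}$, the rewards $r_t$ and, for each $\xi$, the posterior converge to those of the original germ state.

Take a sequence $\eta_k\to0$ along which $\min_{\mu^+}\bar G_t[\hat H_{t+1}]$, evaluated at $(n_\eta,\pi,\mu;\sigma,\rho^+_\eta)$, tends to its lower limit. Pass to a subsequence on which the minimizers converge to some $\mu^+$. By Step 1, the induction hypothesis and Fatou's lemma, this lower limit is at least $\bar G_t[H_{t+1}]$ at $(n,\pi,\mu;\sigma,\rho^+,\mu^+)$. That in turn is at least its minimum over $\mu^+$. Taking the supremum over $(\sigma,\rho^+)$ proves (12).

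At the initial state $n_\eta=n$. So (12) and Step 1 give $\hat H_1=H_1$. ∎
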